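\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exactly Fair Set Selection with Noisy Protected Attributes:\\ A Triple-Logarithmic Threshold for Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When protected attributes are known only through probabilities, a selection algorithm can neither guarantee group quotas nor, in general, match the utility of the best fair subset. Both become possible if it may pay to verify some attributes. We ask how close an efficient algorithm can come to the least expected cost of verification.

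For a large population described by $m$ types of candidates, we determine the answer up to a constant factor: the optimal approximation ratio is $\Theta(\log\log\log m)$. The upper bound holds against all adaptive policies and does not depend on the number of groups, the quotas, the costs, or the noise. The lower bound holds for unit costs and unit quotas, unless \textbf{NP} has slightly superpolynomial randomized algorithms.

For a finite pool of size $N$ that can meet the quotas with high probability, we give an $O(\log\log N)$-approximation. This guarantee extends to any number of independent attributes with a constant amount of noise. Without noise the same problem contains set cover, so noise improves its approximability exponentially.
\end{abstract}

\section{Introduction}\label{sec:intro}
Shortlists, panels, and study cohorts are often required to contain a minimum number of people from each of several groups. The selector frequently does not know who belongs to which group. It sees a proxy, such as a surname or an address, from which it can estimate the probability of each membership. Mehrotra and Celis~\cite{MC21} proposed imposing the quotas on the expected group counts, and showed that the resulting subset nearly satisfies the true quotas with high probability.

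Probabilities alone leave two goals out of reach. The first is to meet the quotas exactly. The second is to obtain the utility of the best fair subset, because a strong candidate from a small group may be indistinguishable from many candidates outside it (Section~\ref{sec:target}). To reach either goal the selector must \emph{verify} some attributes, for instance by asking candidates to disclose them. Each request costs money and privacy.

Deciding whom to ask is easy when only one group has a quota: ask whoever has the least cost per unit of probability of belonging to it. With many groups, an ambiguous candidate may be more useful than a predictable one, since several answers would help. Which ambiguities are useful changes as quotas fill, and the natural dynamic program is exponential in the number of groups. We study the following question.

\begin{quote}
\emph{Given noisy protected attributes, how well can an efficient algorithm approximate the least cost of verification needed to select an exactly fair subset?}
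\end{quote}

\subsection{Our contributions}
We first consider one protected attribute, with any number of values, and a large population containing $m$ types of candidates. We give a policy that always meets every quota and costs $O(\log\log\log m)$ times the adaptive optimum in expectation (Theorem~\ref{thm:alg}). The same guarantee holds when the subset must also have optimal utility (Remark~\ref{rem:utility}).

We then prove that this ratio is optimal up to a constant factor, under a standard complexity assumption (Theorem~\ref{thm:hard}). In particular, no constant-factor approximation exists unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

Finally, we consider finite pools, in which useful candidates can run out, and many attributes. We obtain the ratio $O(\log\kappa+\log\log N)$, where $N$ measures the size of the pool (Theorem~\ref{thm:pool}). The parameter $\kappa$ is constant if there are a constant number of attributes, and also if there are arbitrarily many attributes with constant noise.

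\subsection{Related work}
\paragraph{Fairness with noisy attributes.}
We use the noise model of~\cite{MC21}, which was extended to ranking in~\cite{MV22}. Neither paper allows verification, and both relax the constraints. K{\i}rnap et al.~\cite{Kirnap21} purchase attributes in order to estimate the fairness of a given ranking.

\paragraph{Stochastic covering.}
Our problem is a case of stochastic submodular cover~\cite{GV06,INZ16}. For that problem the greedy policy has ratio $1+\ln Q$~\cite{HKP21}, where in our setting $Q$ is the sum of the quotas. The population version appears as ``distribution tailoring'' in~\cite{NAJ21}. Brody et al.~\cite{BDHL26} give a logarithmic approximation for a finite-pool variant with unit quotas in which the order of verification is fixed in advance.

The closest algorithmic work is that of Crutchfield et al.~\cite{CDFKS08}. They obtain a doubly logarithmic ratio for scheduling under uncertainty by introducing hidden random thresholds and doubling their targets. That method carries over to the population model with a doubly logarithmic ratio, and Step~2 of Algorithm~1 is their idea. Our first step shortens the doubling exponentially. Doubling does not apply to a finite pool, where a candidate cannot be used twice.

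\paragraph{Other techniques.}
Lemma~\ref{lem:first} is in the spirit of Grandoni et al.~\cite{GGLMSS13}, who show that a few fixed sets cover most elements of a random set cover instance. Section~\ref{sec:pool} uses greedy prices~\cite{Chvatal79}, negative association~\cite{JP83}, and a relaxation that depends on the candidates rounded up, as in~\cite{CFLP00}. The hardness proof combines label cover with random partitions, as in~\cite{Feige98}. Its precedence structure resembles shortest common supersequence~\cite{JL95}, and widely separated scales appear in hardness proofs for shop scheduling~\cite{MS11}. The estimate for increasing subsequences is classical~\cite{Hammersley72}.

\section{Model}
We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. We use $\I[\cdot]$ for indicators and $\Poi(y)$ for a Poisson variable with mean $y$.

\subsection{Selection problem and noise model}
A protected attribute partitions the candidates into groups $G_1,\dots,G_p$. Each candidate has an observable \emph{type} $i\in[m]$. A candidate of type $i$ has utility $w_i\ge0$ and belongs to $G_\ell$ with known probability $q_{i\ell}$, independently of all other candidates. For $x\in\R^m_{\ge0}$, let
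\[y_\ell(x)=\sum\nolimits_i q_{i\ell}x_i .\]

In the \emph{population model}, there is an unlimited supply of each type. This describes a pool that is much larger than the selection and has finitely many observable profiles. In the \emph{finite-pool model}, there is one candidate of each type. Sections~\ref{sec:results} and~\ref{sec:proofs} concern the first model, and Section~\ref{sec:pool} the second.

\subsection{Target problem}\label{sec:target}
We are given integer quotas $L_\ell\ge0$ with $1\le\sum_\ell L_\ell\le n$. The target problem is to select $n$ candidates of maximum total utility, at least $L_\ell$ of whom lie in $G_\ell$ for each $\ell$. When $\sum_\ell L_\ell=n$ all group counts are prescribed, as in equal or proportional representation.

\paragraph{Why verification is needed.}
Let $p=2$ and $L_1=L_2=n/2$. Take $10n$ candidates with utility $1$ and $q_i=(0.9,0.1)$, and $n$ candidates with utility $0$ and $q_i=(0,1)$. With probability $1-e^{-\Omega(n)}$, the target problem has value $n$. Now fix any subset of size at most $n+2$ and utility at least $n$. With probability $1-e^{-\Omega(n)}$, it has fewer than $0.2n$ members of $G_2$.

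Thus no algorithm that sees only $q$ is both nearly fair and as good as the target optimum. In particular, the comparison with that optimum in~\cite[Theorem~3.1]{MC21} does not hold as stated. Its proof applies a concentration bound to the optimal subset, which itself depends on the noise. The argument is valid for a benchmark chosen independently of the noise.

\subsection{Verification problem}
Verifying a candidate of type $i$ reveals their group and has an integer cost $c_i\ge1$. Only verified candidates count toward quotas. Memberships known in advance can be subtracted from the quotas beforehand.

\begin{definition}[{\bf Verification problem}]
A policy verifies candidates one at a time, choosing each in light of all earlier answers, until it has found $L_\ell$ members of every $G_\ell$. We write $\OPT$ for the least expected cost of a policy.
\end{definition}

The members found fill the reserved places, and the remaining places may be filled without verification. We assume that every group with a positive quota has some $q_{i\ell}>0$, so that $1\le\OPT<\infty$. A policy is \emph{efficient} if each decision takes time polynomial in the input length and $\sum_\ell L_\ell$.

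\begin{remark}[{\bf Utility}]\label{rem:utility}
We may require that a candidate count toward $G_\ell$ only if their utility is at least a cutoff $\theta_\ell$. To do so, move the probability $q_{i\ell}$ of each ineligible pair to an extra group with quota zero. In the population model, take $\theta_\ell=\max\{w_i:q_{i\ell}>0\}$ and fill the unreserved places with the type of highest utility. The verification problem is then exactly the problem of finding an optimal solution of the target problem together with a certificate of fairness.
\end{remark}

\section{Theoretical results}\label{sec:results}
\begin{theorem}[{\bf An approximation algorithm for verification}]\label{thm:alg}
In the population model, there is an efficient randomized policy (Algorithm~1) that meets every quota with probability one and has expected cost at most
\[\bigl(8+2\lceil\log_2\ln(4+2\ln m)\rceil\bigr)\cdot\OPT=O(\log\log\log m)\cdot\OPT .\]
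\end{theorem}
\noindent For example, the ratio is at most $14$ whenever $m\le10^{600}$.

For each group with a positive quota, let $P_\ell=\min_i c_i/q_{i\ell}$. This is the expected cost of finding one member of $G_\ell$ while ignoring the other groups. Set $P_\ell=0$ if $L_\ell=0$. Let $D=2+\ln m$ and $J=1+\lceil\log_2\ln(2D)\rceil$, and define
\[\Phi(x)=c^\top x+\frac1D\sum\nolimits_\ell P_\ell\,\Ex\bigl(L_\ell-\Poi(y_\ell(x))\bigr)_+ .\]
To \emph{draw} $x$ means to verify $\Poi(x_i)$ new candidates of each type $i$, independently.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Verification in a population}
\begin{enumerate}
\item Find $x\ge0$ that minimizes $\Phi$ to within an additive $1$, and draw $x$. Let $r_\ell$ be the remaining quota of $G_\ell$ at this moment.
\item For $j=0,1,\dots,J$: find $x\ge0$ that minimizes $c^\top x$ subject to $y_\ell(x)\ge2^jr_\ell$ for every group whose quota is still unmet, and draw $x$.
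\item For each group $\ell$ whose quota is still unmet, verify candidates of a type attaining $P_\ell$ until it is met.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Proof overview and hardness results}
Each round of Step~2 costs $O(\OPT)$ and roughly squares the probability that a quota is unmet. Hence $O(\log\log D)$ rounds reduce the cost of Step~3 by a factor of $D$. The main point is that $D=O(\log m)$ suffices, however many groups there are.

\begin{lemma}[{\bf The first step}]\label{lem:first}
The function $\Phi$ is convex, and $\min_{x\ge0}\Phi(x)\le4\,\OPT$.
\end{lemma}

An adaptive policy gains by directing its effort toward groups that have been unlucky. The next lemma says that a single decision can be strongly correlated with the bad luck of only a few groups. It drives both of our algorithms.

\begin{lemma}[{\bf Limited sharing}]\label{lem:share}
Let $B_1,\dots,B_p$ take values in $[0,1]$ and satisfy
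\begin{equation}\label{eq:prod}
\Ex\prod\nolimits_{\ell\in S}B_\ell\le\prod\nolimits_{\ell\in S}\Ex B_\ell\qquad\text{for all }S\subseteq[p].
\end{equation}
Then, for every event $\cE$ and every $\eta\in(0,1]$,
\[\sum\nolimits_\ell\Bigl(\Ex\bigl[B_\ell\,\I[\cE]\bigr]-(2\Pr[\cE]+\eta)\,\Ex B_\ell\Bigr)_+\le\Pr[\cE]\ln(e/\eta).\]
\end{lemma}

\subsubsection{Hardness results}
\begin{theorem}[{\bf A matching lower bound}]\label{thm:hard}
There is a constant $c_0>0$ such that no efficient policy has approximation ratio $c_0\log\log\log m$ for all large $m$, unless $\mathbf{NP}\subseteq\mathbf{BPTIME}(t^{O(\log\log t)})$. No efficient policy has a constant ratio unless $\mathbf{NP}\subseteq\mathbf{BPP}$. Both statements hold when every cost is $1$ and every quota is $0$ or $1$.
\end{theorem}

The reduction arranges the groups in bundles. As its unmet groups dwindle, a bundle passes through $K$ stages in a fixed order, and each type of candidate is efficient for it only near one stage. A type serves many bundles, so it is worth its cost only when those bundles are at the right stages simultaneously. A satisfying assignment synchronizes all bundles. Without one, a bundle's progress is bounded by increasing subsequences of a random sequence, and the cost grows by a factor $\Omega(K)$. The construction needs a number of types that is triply exponential in $K$.

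\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:alg}}
\subsubsection{Proof of Lemma~\ref{lem:share}}
\begin{proof}
Let $S$ index the positive terms of the sum, let $Y=\sum_{\ell\in S}B_\ell$, and let $\mu=\Ex Y$. We have $e^b\le1+2b$ on $[0,1]$. Expanding the product and using~\eqref{eq:prod} gives
\[\Ex[Ye^Y]\le e\sum_{\ell\in S}\Ex\Bigl[B_\ell\prod_{h\in S\setminus\{\ell\}}(1+2B_h)\Bigr]\le e\mu e^{2\mu}.\]
Set $a=2\mu+\ln(e/\eta)$. Pointwise, $Y\,\I[\cE]\le a\,\I[\cE]+Ye^{Y-a}$. Hence $\Ex[Y\,\I[\cE]]\le a\Pr[\cE]+\eta\mu$, which rearranges to the claim.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:first}}
Give each group an independent unit-rate Poisson process $\Pi_\ell$. Let $\Gamma_\ell$ be the time of its $L_\ell$-th arrival, with $\Gamma_\ell=0$ if $L_\ell=0$.

\begin{fact}\label{fact:clock}
There is a random vector $t\in\R^m_{\ge0}$, determined by these processes, such that
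\[y_\ell(t)\ge\Gamma_\ell\ \text{ for all }\ell,\qquad\Ex[c^\top t]=\OPT,\qquad\Ex[(c^\top t)^2]\le2\,\OPT^2 .\]
\end{fact}
\begin{proof}
The vector of remaining quotas takes finitely many values. So some deterministic policy depending only on this vector is optimal from every state. Its expected remaining cost is always at most $\OPT$, since smaller quotas are no harder to meet.

Simulate this policy, starting from $t=0$. When it asks for type $i$, increase $t_i$ until one of the counters $\Pi_\ell(y_\ell(t))$ jumps, and report that group $\ell$. By memorylessness, the increase is exponential with mean $1$, and the answer is independent of it and has law $q_i$. This gives the first two claims for the final $t$.

Let $Z=c^\top t$. At any moment of the simulation, the expected further increase of $c^\top t$ is at most $\OPT$. Therefore $\Ex(Z-u)_+\le\OPT\cdot\Pr[Z>u]$. Integrating over $u\ge0$ gives $\Ex Z^2/2\le\OPT^2$.
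\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Memorylessness gives $\Ex(L_\ell-\Poi(y))_+=\Ex(\Gamma_\ell-y)_+$, so $\Phi$ is convex. Take $t$ from Fact~\ref{fact:clock}, let $Z_i=c_it_i$, and define $\bar x$ by
\[c_i\bar x_i=2\,\Ex Z_i+\OPT/m .\]
Then $c^\top\bar x=3\,\OPT$. The variables $B_\ell=\I[\Gamma_\ell>y_\ell(\bar x)]$ are independent, so they satisfy~\eqref{eq:prod}. Since $\Gamma_\ell\le y_\ell(t)$ and $P_\ell q_{i\ell}\le c_i$,
\[P_\ell\,\Ex(\Gamma_\ell-y_\ell(\bar x))_+\le\sum\nolimits_iP_\ell q_{i\ell}\,\Ex[B_\ell(t_i-\bar x_i)]\le\sum\nolimits_i\bigl(\Ex[B_\ell(Z_i-c_i\bar x_i)]\bigr)_+ .\]
Let $\eta(u)=e^{-u/\OPT}/m$, whose integral over $u\ge0$ is $\OPT/m$. Then
\[\Ex[B_\ell(Z_i-c_i\bar x_i)]=\int_0^\infty\Bigl(\Ex\bigl[B_\ell\,\I[Z_i>u]\bigr]-\bigl(2\Pr[Z_i>u]+\eta(u)\bigr)\Ex B_\ell\Bigr)du .\]
Apply Lemma~\ref{lem:share} to each event $\{Z_i>u\}$. We obtain
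\begin{align*}
\sum_\ell P_\ell\,\Ex(\Gamma_\ell-y_\ell(\bar x))_+
&\le\sum_i\int_0^\infty\Pr[Z_i>u]\Bigl(1+\ln m+\frac u{\OPT}\Bigr)du\\
&=(1+\ln m)\OPT+\frac{\Ex\sum_iZ_i^2}{2\,\OPT}\le D\cdot\OPT .
\end{align*}
Thus $\Phi(\bar x)\le4\,\OPT$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:alg}}
\begin{proof}
\textbf{Run time.} Step~1 minimizes an explicit convex function, and the search can be restricted to $c^\top x\le\Phi(0)$. Step~2 solves $J+1$ linear programs. Both take polynomial time.

\textbf{Cost.} Condition on the outcome of Step~1. Apply Fact~\ref{fact:clock} to the quotas $r$, with fresh processes. This gives $\Gamma$ and $t$ with $\Ex\Gamma_\ell=r_\ell$ and $\Ex[c^\top t]\le\OPT$.

Drawing $x$ yields independent $\Poi(y_\ell(x))$ numbers of members of the groups. We may therefore realize Step~2 on the same processes, advancing $\Pi_\ell$ by $y_\ell(x)$ at each draw. A group that is unmet after round $j$ then has $\Gamma_\ell>2^jr_\ell$.

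The vector $\Ex t$ is feasible in round $0$. The vector $2t$ is feasible in every round $j\ge1$, because each unmet group has $y_\ell(2t)\ge2\Gamma_\ell>2^jr_\ell$. So Step~2 has expected cost at most $(2J+1)\OPT$.

If $r_\ell\ge1$, then Markov's inequality and $\Ex e^{\Gamma_\ell/2}=2^{r_\ell}$ give
\[\Pr[\Gamma_\ell>2^Jr_\ell]\le\bigl(2e^{-2^{J-1}}\bigr)^{r_\ell}\le1/D .\]
So Step~3 has expected cost at most $\sum_\ell P_\ell r_\ell/D$. Averaging over Step~1, Steps~1 and~3 together cost at most the value of $\Phi$ found in Step~1. By Lemma~\ref{lem:first}, this is at most $4\,\OPT+1\le5\,\OPT$. The total is at most $(2J+6)\OPT$.
\end{proof}

\subsection{Hardness results}
We use the following standard consequence of the PCP theorem and parallel repetition~\cite{Raz98,Feige98}.

\begin{fact}[{\bf Label cover}]\label{fact:lc}
Given a 3SAT formula $\varphi$ and an integer $K\ge2$, one can construct in time $|\varphi|^{O(\log K)}$ a biregular bipartite graph on $V\cup U$, label sets $\Sigma_V,\Sigma_U$, and a map $\pi_{vu}:\Sigma_V\to\Sigma_U$ for each edge. All degrees and both label sets have size $K^{O(1)}$. If $\varphi$ is satisfiable, then some labeling $(a_v),(b_u)$ has $\pi_{vu}(a_v)=b_u$ on every edge. Otherwise, every labeling has this property on at most a $K^{-7}$ fraction of the edges.
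\end{fact}

Throughout this section, $K$ exceeds a sufficiently large absolute constant.

\paragraph{Reduction.}
A \emph{bundle} is a tuple $\beta=(u,h,v_1,\dots,v_{2K})$, where $u\in U$, $h:\Sigma_U\to[K]$ is any function, and each $v_\tau$ is a neighbor of $u$. A \emph{symbol} is a triple $(\tau,v,a)\in[2K]\times V\times\Sigma_V$. The symbol \emph{touches} $\beta$ if $v=v_\tau$, and its \emph{level} at $\beta$ is then
\[\tau-h(\pi_{vu}(a)).\]
It \emph{serves} $\beta$ if it touches $\beta$ and its level lies in $[K]$. Every symbol touches the same number $d\le2^{K^{O(1)}}$ of bundles, and there are $d|V|$ bundles. For $k\in[K]$, set
\[\mu_k=4^{K+k},\qquad z_{K+1}=1,\qquad z_k=2^{\mu_k}z_{k+1},\qquad\rho=d\,z_1\mu_K .\]

Each bundle has $z_1$ groups of its own, all with quota $1$. There is one extra group with quota $0$. A \emph{type} consists of a symbol and, for each bundle $\beta$ that it serves, a set $S_\beta$ of at most $z_k$ groups of $\beta$, where $k$ is the symbol's level at $\beta$. A candidate of this type belongs to each group in $S_\beta$ with probability $\mu_k/\rho$. These probabilities sum to at most $1$, and the rest goes to the extra group. All costs are $1$.

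\subsubsection{Completeness}
\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then $\OPT\le3K|V|\rho$.
\end{lemma}
\begin{proof}
Take a labeling that satisfies all edges. For $\tau=1,\dots,2K$ and each $v\in V$, verify $\rho$ candidates of one type with symbol $(\tau,v,a_v)$. Choose $S_\beta$ to be the set of unmet groups of $\beta$ if that set is small enough, and empty otherwise. This costs $2K|V|\rho$.

At time $\tau$, the bundle $\beta$ is touched at level $\tau-h(b_u)$. So it is served at levels $1,\dots,K$ in order. Suppose that it has at most $z_k$ unmet groups before level $k$. The expected number afterwards is at most $z_ke^{-\mu_k}=z_{k+1}(2/e)^{\mu_k}$. By Markov's inequality, fewer than $z_{k+1}$ remain, except with probability $(2/e)^{\mu_k}$. Since $z_{K+1}=1$, the bundle is left unfinished with probability at most $K(2/e)^{\mu_1}$.

Finish each such bundle using a type that serves all its groups at level $1$. By the coupon collector formula, this has expected cost at most $(\rho/\mu_1)(1+\ln z_1)\le\rho\mu_K$. The total expected extra cost is at most $d|V|\cdot K(2/e)^{\mu_1}\cdot\rho\mu_K\le|V|\rho$.
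\end{proof}

\subsubsection{Soundness}
\begin{lemma}\label{lem:no}
If $\varphi$ is unsatisfiable, then $\OPT\ge10^{-5}K^2|V|\rho$.
\end{lemma}
\begin{proof}
Run an optimal policy, and write $\OPT=\eps K^2|V|\rho$.

\paragraph{Every stage needs work near its own level.}
Fix a bundle $\beta$, and let $z$ denote its current number of unmet groups. \emph{Stage $k$} of $\beta$ consists of the verifications that begin with $2^{-\mu_k/2}z_k<z\le z_k$. Since $z$ falls from $z_1$ to $0$ in unit steps, the stages are disjoint and occur in order.

For a verification $f$ in stage $k$, let $X_f=1/z$ if $f$ finds a member of an unmet group of $\beta$, and $X_f=0$ otherwise. The number $z$ halves $\mu_k/2$ times during the stage, and each halving contributes at least $1/2$. Hence $\sum_fX_f\ge\mu_k/4$.

Let $\omega_f=4^{-|k-k'|}$ if $f$ serves $\beta$ at level $k'$, and $\omega_f=0$ if $f$ does not serve $\beta$. In the second case $X_f=0$. In the first case,
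\[\Ex[X_f\mid\text{past}]\le\frac{\mu_{k'}}\rho\min\Bigl(1,\frac{z_{k'}}z\Bigr)\le\frac{\mu_k\omega_f}\rho .\]
For $k'\le k$, the last step follows from the definition of $\mu_{k'}$. For $k'>k$, it follows from $z_{k'}/z\le2^{-\mu_k/2}\le16^{-K}$.

Since $e^X\le1+2X$ on $[0,1]$, the process $\exp\sum_f(X_f-2\mu_k\omega_f/\rho)$ is a nonnegative supermartingale. Therefore, summing over stage $k$,
\begin{equation}\label{eq:work}
\Pr\Bigl[\sum\nolimits_f\omega_f\le\rho/16\Bigr]\le e^{-\mu_k/8}.
\end{equation}

\paragraph{Sampling tokens.}
For every verification and every $j\in\mathbb Z$, independently create a \emph{$j$-token} with probability $16\cdot4^{-|j|}/\rho$. A token inherits the symbol and the time of its verification. Say that stage $k$ of $\beta$ is \emph{hit} if, for some $j$, a $j$-token from that stage serves $\beta$ at level $k+j$.

Given the run, the stage is missed with probability at most $\exp(-16\sum_f\omega_f/\rho)$. By~\eqref{eq:work}, it is hit with probability at least $(1-e^{-\mu_k/8})(1-1/e)\ge1/2$. So the number $H(\beta)$ of hit stages satisfies
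\begin{equation}\label{eq:hits}
\Ex H(\beta)\ge K/2\qquad\text{for every }\beta .
\end{equation}
List in time order the $j$-tokens that serve $\beta$. Let $I_j(\beta)$ be the length of the longest subsequence whose levels strictly increase. The stages occur in order, so $H(\beta)\le\min(K,\sum_jI_j(\beta))$.

\paragraph{Few labels collide.}
Now fix all tokens, and choose $\beta=(u,h,v_1,\dots,v_{2K})$ uniformly at random. Let $T_j$ be the number of $j$-tokens that touch $\beta$, and let $T=\sum_jT_j$. These numbers do not depend on $h$. A token $(\tau,v,a)$ that touches $\beta$ has the \emph{projected label} $\pi_{vu}(a)$. A \emph{collision} is a pair of such tokens with different values of $\tau$ and the same projected label.

Call $(\tau,v)$ \emph{short} if at most $K^2$ tokens have a symbol beginning with $(\tau,v)$. By Markov's inequality, some $(\tau,v_\tau)$ fails to be short with probability at most $\Ex_\beta T/K^2$.

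Fix $\tau\ne\tau'$, and let $\alpha$ be the probability that $(\tau,v_\tau)$ and $(\tau',v_{\tau'})$ are both short and produce a collision. Label each $v$ with the label of a random token at $(\tau,v)$. Label each $u$ by choosing a random neighbor $v'$ and projecting the label of a random token at $(\tau',v')$. Use arbitrary labels where no token exists. In expectation, this labeling satisfies at least an $\alpha/K^4$ fraction of the edges. Hence $\alpha\le K^{-3}$. A union bound over the pairs $\tau,\tau'$ gives
\[\Pr\nolimits_\beta[\text{collision}]\le\Ex_\beta T/K^2+4/K .\]

\paragraph{Increasing subsequences are short.}
Fix $(u,v_1,\dots,v_{2K})$ with no collision, leaving $h$ random. Tokens with the same projected label now have the same level. So a strictly increasing subsequence must use distinct projected labels. Any $s$ tokens with distinct projected labels have independent levels, each uniform on $K$ consecutive integers. These levels lie in $[K]$ and strictly increase with probability at most $\binom KsK^{-s}\le1/s!$. Thus
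\[\Pr\nolimits_h[I_j\ge s]\le\binom{T_j}s\frac1{s!}\le\Bigl(\frac{e^2T_j}{s^2}\Bigr)^s .\]
This is at most $4^{-s}$ for $s\ge6\sqrt{T_j}$. It follows that $\Ex_hI_j\le7\sqrt{T_j}$, including when $T_j=0$. Consequently, for every fixed collection of tokens,
\[\Ex_\beta H(\beta)\le7\sum\nolimits_j\Ex_\beta\sqrt{T_j}+\Ex_\beta T/K+4 .\]

Finally, average over the run and the tokens. By biregularity, a token touches a random bundle with probability $1/|V|$. So $\Ex T_j=16\cdot4^{-|j|}\eps K^2$. Jensen's inequality and~\eqref{eq:hits} yield
\[K/2\le84\sqrt\eps\,K+27\eps K+4 .\]
For large $K$, this forces $\eps\ge10^{-5}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
Each symbol gives at most $2^{dz_1}$ types, and $z_1\le2^{2\cdot16^K}$. So the instance can be written down in time
\[|\varphi|^{O(\log K)}\cdot2^{2^{2^{5K}}},\]
and $K|V|\rho$ obeys a bound of the same form.

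Suppose that a policy has ratio at most $10^{-7}K$ on this instance. Simulate it for $R=9\cdot10^{-7}K^2|V|\rho$ verifications, and accept if it has finished. If $\varphi$ is satisfiable, we accept with probability at least $2/3$, by Lemma~\ref{lem:yes} and Markov's inequality. If $\varphi$ is unsatisfiable, we accept with probability below $1/3$. Otherwise, restarting the policy every $R$ verifications would give $\OPT\le3R$, contrary to Lemma~\ref{lem:no}.

Taking $K$ to be a large constant proves the second statement. For the first, take $K=\lfloor\frac15\log_2\log_2\log_2|\varphi|\rfloor$. Then the running time and $m$ are at most $|\varphi|^{O(\log K)}$, and $K=\Omega(\log\log\log m)$.
\end{proof}

\section{Theoretical results with finite pools and multiple protected attributes}\label{sec:pool}
We now have $m$ candidates, each of whom can be verified once. There are $s\ge1$ protected attributes. As in~\cite{MC21}, they are independent given the observed information. A verification reveals all attributes of the candidate. The index $\ell$ ranges over the attribute-value pairs with positive quota, and we write $X_{i\ell}=\I[i\in G_\ell]$. A policy stops when all quotas are met or no candidate is left.

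Let $N=\max(16,\sum_ic_i+\sum_\ell L_\ell)$. For unit costs and $\sum_\ell L_\ell\le m$, we have $N=O(m)$. Let $\kappa\ge2$ be the least integer such that every candidate $i$ has $q_{i\ell}>1-1/\kappa$ for at most $\kappa$ groups $\ell$.

\begin{theorem}[{\bf An approximation algorithm for finite pools}]\label{thm:pool}
Suppose that the whole pool meets the quotas with probability at least $1-N^{-2}$. Then an efficient randomized policy (Algorithm~2) meets the quotas whenever the pool does, and has expected cost $O(\log\kappa+\log\log N)\cdot\OPT$.
\end{theorem}

\begin{remark}[{\bf Noise helps}]
We always have $\kappa\le\max(2,s)$. If every $q_{i\ell}\le1-\eta$ for some $\eta\le1/2$, then also $\kappa\le\lceil1/\eta\rceil$. The ratio is then $O(\log(1/\eta)+\log\log N)$ for any number of attributes. With $q_{i\ell}\in\{0,1\}$, the problem contains set cover with sets of size at most $\kappa$. That problem is \textbf{NP}-hard to approximate within $\Omega(\log\kappa)$~\cite{Trevisan01}, so the first term is necessary.
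\end{remark}

\begin{remark}[{\bf Hardness results}]
Theorem~\ref{thm:hard} also holds for finite pools with $s=1$, with $N$ in place of $m$. Take a sufficiently large polynomial number of copies of each type. Restart the policy of Lemma~\ref{lem:yes} every $6K|V|\rho$ verifications. It then costs $O(K|V|\rho)$ and exhausts the copies with exponentially small probability. Restricting the supply does not affect the soundness of the test.
\end{remark}

\paragraph{Preprocessing.}
For each $\ell$, add $L_\ell$ fictitious candidates of cost $N$ who surely belong to $G_\ell$ and count toward no other quota. This raises $\OPT$ by at most $1$, leaves $\kappa$ unchanged, and replaces $N$ by at most $2N^2$. When a policy first asks for a fictitious candidate, we can verify all real candidates instead, at no greater cost. So we may assume that each $G_\ell$ has $L_\ell$ sure members. This property persists for the remaining quotas as candidates are verified.

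\paragraph{Notation.}
The following quantities refer to the candidates and quotas that remain after Step~1 of Algorithm~2. We keep the same $N$ and $\kappa$, and redefine $D$ and $P_\ell$. Set
\[M=64\ln N,\qquad D=\ln N,\qquad\gamma=2\ln\kappa,\qquad b=6+44\gamma .\]
Let $\lambda_{i\ell}=c_i/q_{i\ell}$ and $A_\ell(\lambda)=\{i:\lambda_{i\ell}\le\lambda\}$. Let $P_\ell$ be the least $\lambda\le N$ with $\sum_{i\in A_\ell(\lambda)}q_{i\ell}\ge M$, and let $P_\ell=N$ if there is none. Let $r_\ell(A)=(L_\ell-|G_\ell\cap A|)_+$.

For $H\subseteq[m]$, $x\in[0,1]^m$, and a pair $(\ell,\lambda)$, abbreviate
\[A=H\cup A_\ell(\lambda),\qquad r=r_\ell(A),\qquad y=\sum\nolimits_{i\notin A}q_{i\ell}x_i .\]
For a quantity $F$ that depends on $(\ell,\lambda)$, write $\cJ[F]=\sum_\ell\int_0^{P_\ell/D}F\,d\lambda$. Define the convex function
\[\Phi_H(x)=b\,c^\top x+\cJ\bigl[\Ex(r-3y)_++\Pr[r\ge1]\,e^{-22\gamma y}\bigr],\]
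and let $H(x)=\{i:bx_i\ge1\}$.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 2: Verification in a finite pool} (stop as soon as all quotas are met)
\begin{enumerate}
\item Repeat $\lceil\log_2\log_2N\rceil$ times: over the unverified candidates, minimize $c^\top x$ subject to $0\le x\le1$ and to each $y_\ell(x)$ being at least the remaining quota of $G_\ell$, and verify each $i$ independently with probability $x_i$. Afterwards, if some remaining quota exceeds $16\ln N$, verify everyone.
\item Let $G=2bN^3$ and $x=0$. Repeat $\lceil mG^2\rceil+1$ times: subtract from $x$ a subgradient of $\Phi_{H(x)}$ at $x$, divided by $G^2$, and project onto $[0,1]^m$. Keep the iterate with least $\Phi_{H(x)}(x)$. Verify each $i$ independently with probability $\min(1,bx_i)$.
\item While a quota is unmet, verify a remaining candidate that minimizes $c_i/\Delta_i$, where $\Delta_i=\sum_{\ell\text{ unmet}}P_\ell q_{i\ell}$.
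\end{enumerate}
\end{minipage}}
\end{center}

\subsection*{Proof of Theorem~\ref{thm:pool}}
We use two standard facts. Let $\OPT(\omega)$ be the optimal remaining cost at a state $\omega$.
\begin{enumerate}
\item[(a)] If $\omega$ is the state at a stopping time of any policy, then $\Ex\,\OPT(\omega)\le\OPT$. Indeed, one can run the original optimal policy and reuse the answers already known.
\item[(b)] Let $x_i$ be the probability that an optimal policy started at $\omega$ verifies $i$. Then $c^\top x=\OPT(\omega)$, and $y_\ell(x)$ is at least the remaining quota of $G_\ell$. This holds because the decision to verify $i$ is independent of the attributes of $i$.
\end{enumerate}

\paragraph{Step 1.}
By (a) and (b), each round has expected cost at most $\OPT$. By the Chernoff bound, a round reduces a remaining quota $R$ to at most $\sqrt{8R\ln N}$, except with probability $N^{-4}$. In other words, $R/(8\ln N)$ is replaced by at most its square root. So all quotas end at most $16\ln N$, except with probability $N^{-2}$. Step~1 therefore costs $O(\log\log N)\cdot\OPT$.

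By (a), it now suffices to compare Steps~2 and~3 with the optimum of the remaining instance, which we again call $\OPT$. Fix a deterministic optimal policy for it. Let $O_i$ indicate that this policy verifies $i$, and let $x_i^\star=\Ex O_i$.

\begin{lemma}\label{lem:valid}
For every $H\subseteq[m]$, we have $\Phi_H(x^\star)\le\alpha\cdot\OPT$, where $\alpha=O(\log\kappa+\log\log N)$.
\end{lemma}
\begin{proof}
\textbf{Shortage weights.} Reveal the candidates one at a time, first in the order of the optimal policy and then in index order. Call $B\in[0,1]$ a \emph{shortage weight} for $\ell$ if the following holds whenever a candidate $i$ is revealed: given the past, the new conditional expectation of $B$ is a nonincreasing function of $X_{i\ell}$ alone.

Shortage weights for distinct groups satisfy~\eqref{eq:prod}. To see this, note that for the values $\ell$ of one attribute and any $a_\ell\in[0,1]$,
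\[\Ex\prod\nolimits_\ell(1-a_\ell X_{i\ell})=1-\sum\nolimits_\ell a_\ell q_{i\ell}\le\prod\nolimits_\ell(1-a_\ell q_{i\ell}).\]
Every nonnegative nonincreasing function of $X_{i\ell}$ is a multiple of some $1-a_\ell X_{i\ell}$, and different attributes are independent. So the product of the conditional expectations of the weights is a supermartingale, which gives~\eqref{eq:prod}.

Suppose that each pair $(\ell,\lambda)$ is given a shortage weight $B$ for $\ell$. Define
\[\pi=\Ex B,\qquad\xi=\sum\nolimits_{i\notin A}q_{i\ell}\bigl(\Ex[BO_i]-2\pi x_i^\star\bigr)_+ .\]
We claim that
\begin{equation}\label{eq:excess}
\cJ\bigl[(\xi-\pi/4)_+\bigr]=O(\log\log N)\cdot\OPT .
\end{equation}
Call $(i,\ell)$ \emph{cheap} if $\lambda_{i\ell}<P_\ell$. Set $\eta_{i\ell}=1/(8M)$ for cheap pairs and $\eta_{i\ell}=1/(8N)$ otherwise. The definition of $P_\ell$ gives $\sum_iq_{i\ell}\eta_{i\ell}\le1/4$. Hence
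\[(\xi-\pi/4)_+\le\sum\nolimits_{i\notin A}q_{i\ell}\bigl(\Ex[BO_i]-(2x_i^\star+\eta_{i\ell})\pi\bigr)_+ .\]
In the integral of the term $(i,\ell)$, substitute $\lambda=u\lambda_{i\ell}$, so that $q_{i\ell}\,d\lambda=c_i\,du$. We have $u<1$ because $i\notin A$. If the pair is not cheap, then $u\le1/D$. For fixed $i$ and $u$, apply Lemma~\ref{lem:share} to the event $\{O_i=1\}$, once for the cheap pairs and once for the others. This bounds the left side of~\eqref{eq:excess} by
\[\sum\nolimits_ic_ix_i^\star\Bigl(\ln(8eM)+\frac{\ln(8eN)}D\Bigr),\]
which proves the claim.

\textbf{The first term.} Take $B=\I[r>3y]$, which is a shortage weight. The optimal policy finds at least $r$ members of $G_\ell$ outside $A$. For $i\notin A$, the variable $X_{i\ell}$ is independent of $BO_i$. Therefore $\sum_{i\notin A}q_{i\ell}\Ex[BO_i]\ge\Ex[Br]$. Since $r\ge1$ whenever $B=1$,
\[\xi-\pi/4\ge\Ex[B(r-2y-1/4)]\ge\tfrac34\,\Ex(r-3y)_+ .\]
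By~\eqref{eq:excess}, $\cJ[\Ex(r-3y)_+]=O(\log\log N)\cdot\OPT$.

\textbf{The second term.} If $y\le1/6$, then $\Pr[r\ge1]\le2\,\Ex(r-3y)_+$, which we have just bounded. Give these pairs the weight $B=0$.

Suppose that $y>1/6$, and let $t=16y$. Call $i\notin A$ \emph{light} if $q_{i\ell}\le1-1/\kappa$, and \emph{heavy} otherwise. For light $i$, convexity gives $(1-q_{i\ell})^{-1}\le e^{\gamma q_{i\ell}}$. When the optimal policy verifies a light candidate, \emph{track} that candidate if the sum of $q_{i\ell}$ over those already tracked is below $t$. The final sum is at most $t+1$. So
\[B=e^{-\gamma(t+1)}\,\I[r\ge1]\prod_{i\text{ tracked}}\frac{1-X_{i\ell}}{1-q_{i\ell}}\]
lies in $[0,1]$.

Consider $\Pr[r\ge1\mid\text{revealed candidates}]$ times the product over the candidates tracked so far. Each revelation changes at most one of these two factors, since tracked candidates lie outside $A$. The change preserves the mean and is nonincreasing in $X_{i\ell}$. Thus $B$ is a shortage weight, and $\pi=e^{-\gamma(t+1)}\Pr[r\ge1]$. As $t+1\le22y$,
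\[\Pr[r\ge1]\,e^{-22\gamma y}\le\pi\le1/\kappa .\]

When $B>0$, the policy must find a member of $G_\ell$ outside $A$ who is not tracked. So either the tracked sum reaches $t$, or a heavy candidate is verified. Heavy candidates have $q_{i\ell}>1/2$, and hence
\[B\le B\Bigl(\frac1t\sum\nolimits_{i\text{ light}}q_{i\ell}O_i+2\sum\nolimits_{i\text{ heavy}}q_{i\ell}O_i\Bigr).\]
Let $y'=\sum_{i\text{ heavy}}q_{i\ell}x_i^\star$. Taking expectations and using $1/t\le2$ gives $\pi\le\pi/8+4\pi y'+2\xi$. It follows that
\[\pi\le11y'/\kappa+6(\xi-\pi/4)_+ .\]
Each candidate $i$ is heavy for at most $\kappa$ groups, and only while $\lambda<\lambda_{i\ell}$. So $\cJ[y']\le\kappa\sum_ic_ix_i^\star=\kappa\,\OPT$. Together with~\eqref{eq:excess}, this bounds the second term by $O(\log\log N)\cdot\OPT$.

Finally, $b\,c^\top x^\star=O(\log\kappa)\cdot\OPT$.
\end{proof}

\paragraph{Step 2.}
Every subgradient $g$ of every $\Phi_H$ has norm at most $G$. Suppose that an iterate has $\Phi_{H(x)}(x)>\alpha\,\OPT+1$. By Lemma~\ref{lem:valid} and convexity, $g^\top(x-x^\star)\ge1$. The update then decreases $\|x-x^\star\|^2$ by at least $G^{-2}$. This quantity starts at most $m$, so the chosen iterate has $\Phi_{H(x)}(x)\le\alpha\,\OPT+1$.

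The integrands are step functions of $\lambda$, and the law of $r$ can be computed by dynamic programming. The argument tolerates inverse-polynomial rounding errors, so Step~2 is efficient.

Let $T\supseteq H(x)$ be the set verified in Step~2, and take $H=H(x)$. For each $(\ell,\lambda)$, the count $Z=|(G_\ell\cap T)\setminus A|$ is independent of $r$. It is a sum of independent indicators and has mean $by$. Hence
\[\Ex(3y-Z)_+\le\Ex e^{3y-Z}\le e^{3y-by/2}=e^{-22\gamma y}.\]
Also, $(r-Z)_+\le(r-3y)_++\I[r\ge1](3y-Z)_+$. We conclude that
\begin{equation}\label{eq:round}
\Ex\sum\nolimits_{i\in T}c_i+\cJ\bigl[\Ex\,r_\ell(T\cup A_\ell(\lambda))\bigr]\le\Phi_{H(x)}(x)\le\alpha\,\OPT+1 .
\end{equation}

\paragraph{Step 3.}
Call $c_i/\Delta_i$ the \emph{price} of a verification. Prices never decrease. Let $W$ be the sum of the remaining quotas, weighted by $P_\ell$. Let $W(\theta)$ be its value just before the first verification of price above $\theta$, or zero if there is none. Verifying $i$ decreases $W$ by $\Delta_i$ in expectation. So the verifications of price at most $1$ have expected cost at most $\int_0^1\Ex W(\theta)\,d\theta$.

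At the state $\omega$ that defines $W(\theta)$, every unverified candidate has $\Delta_i<c_i/\theta$. This has two consequences. First, (b) gives $W(\theta)\le\OPT(\omega)/\theta$, and so (a) gives
\[\int_{1/D}^1\Ex W(\theta)\,d\theta\le\OPT\cdot\ln\ln N .\]
Second, if $\ell$ is unmet at $\omega$, then all of $T\cup A_\ell(\theta P_\ell)$ has been verified. Thus
\[\int_0^{1/D}\Ex W(\theta)\,d\theta\le\cJ\bigl[\Ex\,r_\ell(T\cup A_\ell(\lambda))\bigr].\]

For the same reason, a price above $1$ occurs only if $r_\ell(A_\ell(P_\ell))>0$ for some $\ell$. The set $A_\ell(P_\ell)$ either contains all sure members of $G_\ell$, or contains at least $64\ln N$ members in expectation. Since $L_\ell\le16\ln N$, the Chernoff and union bounds show that such a price occurs with probability at most $1/N$. These verifications add at most $1$ to the expected cost.

Adding these bounds and using~\eqref{eq:round} completes the proof of Theorem~\ref{thm:pool}.\qed

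\section{Limitations and future work}
Our bounds match in the population model with one attribute. For finite pools, there remains a gap between $\log\log\log N$ and $\log\log N$. Theorem~\ref{thm:pool} also assumes that the pool is feasible with high probability and that the attributes are independent. Correlated attributes can be handled in either model by running the policy once per attribute, which loses a factor of $s$.

We treat lower quotas, which include exact quotas for one attribute, but not general upper bounds. Utility enters through cutoffs. This captures exact optimality in a population but not in a finite pool, where it would be interesting to trade verification cost against lost utility.

Finally, we assume that the probabilities are correct and that candidates answer truthfully. A candidate who declines to answer can be modeled as belonging to a group with quota zero. We have not evaluated the policies empirically. They may also concentrate requests on particular types of candidates, which is a fairness concern of its own.

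\section{Conclusion}
Noisy protected attributes do not suffice for a selection that is both fair and optimal, but they can guide the verification that makes one possible. In a large population, the best ratio that an efficient policy can guarantee for this task is $\Theta(\log\log\log m)$, under a standard complexity assumption. In a finite pool, a doubly logarithmic ratio is achievable for any number of independent attributes with constant noise.

\begin{thebibliography}{99}
\small
\bibitem{BDHL26} E.~J.~R. Brody, H.~Diwan, L.~Hellerstein, and T.~Lidbetter. On extensions of the unanimous vote problem. arXiv:2609.36508, 2026.
\bibitem{CFLP00} R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.
\bibitem{Chvatal79} V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Mathematics of Operations Research}, 4(3), 1979.
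\bibitem{CDFKS08} C.~Crutchfield, Z.~Dzunic, J.~T. Fineman, D.~R. Karger, and J.~H. Scott. Improved approximations for multiprocessor scheduling under uncertainty. In \emph{SPAA}, 2008.
\bibitem{Feige98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.
\bibitem{GV06} M.~Goemans and J.~Vondr\'ak. Stochastic covering and adaptivity. In \emph{LATIN}, 2006.
\bibitem{GGLMSS13} F.~Grandoni, A.~Gupta, S.~Leonardi, P.~Miettinen, P.~Sankowski, and M.~Singh. Set covering with our eyes closed. \emph{SIAM Journal on Computing}, 42(3), 2013.
\bibitem{Hammersley72} J.~M. Hammersley. A few seedlings of research. In \emph{Sixth Berkeley Symposium on Mathematical Statistics and Probability}, 1972.
\bibitem{HKP21} L.~Hellerstein, D.~Kletenik, and S.~Parthasarathy. A tight bound for stochastic submodular cover. \emph{Journal of Artificial Intelligence Research}, 71, 2021.
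\bibitem{INZ16} S.~Im, V.~Nagarajan, and R.~van der Zwaan. Minimum latency submodular cover. \emph{ACM Transactions on Algorithms}, 13(1), 2016.
\bibitem{JL95} T.~Jiang and M.~Li. On the approximation of shortest common supersequences and longest common subsequences. \emph{SIAM Journal on Computing}, 24(5), 1995.
\bibitem{JP83} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Annals of Statistics}, 11(1), 1983.
\bibitem{Kirnap21} \"O.~K{\i}rnap, F.~Diaz, A.~Biega, M.~Ekstrand, B.~Carterette, and E.~Y{\i}lmaz. Estimation of fair ranking metrics with incomplete judgments. In \emph{WWW}, 2021.
\bibitem{MS11} M.~Mastrolilli and O.~Svensson. Hardness of approximating flow and job shop scheduling problems. \emph{Journal of the ACM}, 58(5), 2011.
\bibitem{MC21} A.~Mehrotra and L.~E. Celis. Mitigating bias in set selection with noisy protected attributes. In \emph{FAccT}, 2021. Numbering follows arXiv:2011.04219.
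\bibitem{MV22} A.~Mehrotra and N.~K. Vishnoi. Fair ranking with noisy protected attributes. In \emph{NeurIPS}, 2022.
\bibitem{NAJ21} F.~Nargesian, A.~Asudeh, and H.~V. Jagadish. Tailoring data source distributions for fairness-aware data integration. \emph{Proceedings of the VLDB Endowment}, 14(11), 2021.
\bibitem{Raz98} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3), 1998.
\bibitem{Trevisan01} L.~Trevisan. Non-approximability results for optimization problems on bounded degree instances. In \emph{STOC}, 2001.
\end{thebibliography}

\end{document}
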